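\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label=(\alph*),leftmargin=*}
\newcommand\R{\mathbb R}
\newcommand\X{\mathcal X}
\newcommand\C{\mathcal C}
\newcommand\T{\mathcal T}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\proj{proj}
\DeclareMathOperator\ord{ord}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\title{Scaled gradient methods beyond linear rates: finite termination and
doubly exponential convergence for every Kurdyka--{\L}ojasiewicz exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
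\maketitle

\begin{abstract}
This paper studies how fast the iteration $x^{k+1}=x^k-\alpha_kD\nabla f(x^k)$ can converge when only the positive step-sizes may vary. The function $f$ is convex, is infinitely differentiable near its bounded solution set, and satisfies the Kurdyka--{\L}ojasiewicz (KL) inequality with an arbitrary exponent. The positive definite matrix $D$ is fixed and has to avoid a set of measure zero. The identity is allowed whenever the Hessian at the minimizer has distinct eigenvalues, one of which may vanish. We prove that, from every starting point, finitely many steps with suitable step-sizes reach the minimizer exactly. We then give a parameter-free step-size rule that sees only the gradients at its own iterates and reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. The constants depend on $f$ and $D$.
\end{abstract}

\section{Introduction}\label{sec:intro}

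We study the unconstrained problem
\begin{equation}\label{eq:p}
  \min_{x\in\R^n}f(x)
\end{equation}
under the following standing hypothesis.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The function $f:\R^n\to\R$ is convex and has a locally Lipschitz gradient.
\item The solution set $\X^*$ is nonempty and bounded, and $f$ is $C^\infty$ near $\X^*$.
\item The KL inequality holds: with $f^*$ the optimal value, there are $\vartheta\in(0,1)$ and $C>0$ such that $(f(x)-f^*)^\vartheta\le C\|\nabla f(x)\|$ near $\X^*$.
\end{enumerate}
\end{ass}

Every convex real-analytic function with a nonempty bounded solution set qualifies \cite{Loj}. The case of interest is that of a singular Hessian at the solution. There, as $f(x)=x^4$ shows, the gradient method with a constant step-size can be sublinear, and even Newton's method can be merely linear.

A \emph{scaled gradient method} is an iteration
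\begin{equation}\label{eq:sg}
  x^{k+1}=x^k-\alpha_kD\nabla f(x^k),\qquad \alpha_k>0,
\end{equation}
where $D\succ0$ is fixed and all scalar factors are collected in $\alpha_k$. On quadratic functions, the step-sizes alone are very powerful. The reciprocals of the eigenvalues give termination in $n$ steps \cite{Lai}. In the plane, the Barzilai--Borwein rule converges superlinearly \cite{BB} and Yuan's rule terminates \cite{Yuan}. These results rest on the linearity of $\nabla f$.

Beyond quadratics, \emph{long steps} improve the polynomial dependence on the condition number \cite{AP}. They reduce it to a polylogarithmic one for sums of non-interacting well-conditioned functions \cite{KMS}, and a fixed number of them gives arbitrary accuracy on certain logistic regression problems \cite{MB}. At singular minimizers, rescaled or geometrically increasing step-sizes converge linearly under homogeneity-type conditions \cite{WMW,Ho}. Without such conditions, the closest result is that of Davis, Drusvyatskiy and Jiang \cite{DDJ}. They interlace short steps with Polyak steps and obtain the local complexity $O(\log^2(1/\varepsilon))$ under fourth-order growth; see \cite{DD} for a short proof in the convex case.

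Recently, Ghaderi, Rahimi, Moreau and Ahookhosh \cite{GRMA} analyzed a method called SGA, which is \eqref{eq:sg} with $D=I$ and $\alpha_k$ proportional to $\|\nabla f(x^k)\|^{(1-\nu)/\nu}$, $\nu\in(0,1]$. They also studied an \emph{adaptive} variant built on \cite{MM}. They proved that SGA converges linearly if $\vartheta=\nu/(1+\nu)$, and inferred linear convergence for any KL exponent by choosing $\nu=\vartheta/(1-\vartheta)$. However, this choice is available only for $\vartheta\le1/2$. On $f(x)=x^4$ the step-sizes of SGA are bounded, so $x^{k+1}/x^k\to1$ along any infinite run converging to $0$. Their work thus raises the question of whether \emph{some} scaled gradient method converges linearly for every KL exponent. We show that, for almost every $D$, much more is true.

\subsection{Contribution}

Call $D$ \emph{admissible} for $f$ if it satisfies the nondegeneracy condition of Definition~\ref{def:reg}. For each $f$, almost every $D$ is admissible. One may therefore draw $D$ once at random, arbitrarily close to $I$, without knowing $f$. The identity itself is admissible if the Hessian at the minimizer has distinct eigenvalues, which places no upper bound below $1$ on the KL exponent. For admissible $D$, we obtain two results.

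\begin{itemize}
\item[\textbf{(i)}] \textbf{Finite termination.} From every starting point, finitely many steps \eqref{eq:sg} reach the minimizer exactly. Near the minimizer, their number is bounded independently of the starting point (Theorem~\ref{thm:finite}). Hence the classical termination property of quadratics extends to all functions in Assumption~\ref{ass}, whatever the KL exponent and the rank of the Hessian.
\item[\textbf{(ii)}] \textbf{Planned Scaled Gradient Algorithm (PSGA).} One parameter-free step-size rule, using only the gradients at the iterates, achieves
\[
  \|x^k-x^*\|\le C\exp\big(-c\,2^{k/J}\big)
\]
with positive constants $C,c,J$ (Theorem~\ref{thm:rate}). Its complexity is thus $O(\log\log(1/\varepsilon))$. This is the best type of rate one can expect, since even for a scalar equation with a simple root, one evaluation per step allows order at most two \cite{BWW}. On polynomials, a variant of the rule terminates (Corollary~\ref{cor:poly}).
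\end{itemize}

Three ingredients are known. The normal form in Proposition~\ref{prop:normal}(b) is due to Schulz \cite{Schulz}. The nesting of short steps between long ones follows the pattern of \cite{KMS,DDJ}. Optimistic planning and the determinant argument in Lemma~\ref{lem:stage} come from linear bandits; see, e.g., \cite{APS}. The new ingredient is topological: instead of damping the stiff components of the gradient, the short steps steer them to prescribed values by means of Brouwer's theorem.

The results have limits. Exceptional scalings are not covered, and for very symmetric functions these may include $D=I$. The constants come from compactness and are not explicit. Moreover, PSGA solves large polynomial feasibility problems between gradient evaluations, so it shows what step-sizes can achieve and is not a practical method. The method of \cite{DDJ}, in contrast, is cheap and does not need convexity.

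\subsection{Organization}
Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:finite} describes $f$ near its minimizer and proves finite termination. Section~\ref{sec:psga} presents PSGA with its rate and complexity, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation}
We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\overline B(x;r)$ for a closed ball, and $\proj_S$ for the projection onto a closed convex set $S$. We set $\R_{++}S:=\{tx:t>0,\ x\in S\}$ and call $S$ a \emph{cone} if $\R_{++}S=S$; cones need not be closed or convex. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp u'$ means $cu\le u'\le Cu$.

\begin{fact}[\textbf{Growth under the KL inequality} {\cite[Theorem 5]{BNPS}}]\label{fact:growth}
Under Assumption~\ref{ass}, with $q:=1/(1-\vartheta)$, one has $f(x)-f^*\ge c\,\dist(x;\X^*)^q$ near $\X^*$. By convexity, $\|\nabla f(x)\|\ge c\,\dist(x;\X^*)^{q-1}$ there, and $\|\nabla f\|$ is bounded away from zero outside each neighborhood of $\X^*$.
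\end{fact}

\begin{fact}[\textbf{Adaptive gradient descent} {\cite[Theorem 1]{MM}}]\label{fact:adgd}
There is a rule, called AdGD, that computes positive step-sizes from past iterates and gradients and has the following property. For every convex function with a locally Lipschitz gradient and a minimizer, and every starting point, the resulting gradient method converges to a minimizer.
\end{fact}

\begin{fact}[\textbf{Semialgebraic dimension} \cite{BCR}]\label{fact:sa}
A semialgebraic function on $\R^p$ is $C^2$ outside a closed semialgebraic set of dimension less than $p$. Semialgebraic maps do not increase dimension. If the image of such a map has dimension at most $a$ and all its fibers have dimension at most $b$, then its domain has dimension at most $a+b$.
\end{fact}

The substitution $x=D^{1/2}y$ preserves Assumption~\ref{ass} and turns \eqref{eq:sg} into the plain gradient method for $f\circ D^{1/2}$. Equivalently, \eqref{eq:sg} is the gradient method for the inner product $\ip{D^{-1}\cdot}{\cdot}$. We therefore work with $D=I$ unless $D$ is mentioned.

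\section{Gradient methods at degenerate minimizers}\label{sec:finite}

We first split $\R^n$ into blocks of decreasing stiffness and attach a homogeneous function to each block. We then show how to steer the gradient in one block, and finally in all of them.

\subsection{Principal forms and admissible scalings}

\begin{prop}[\textbf{Normal form}]\label{prop:normal}
Under Assumption~\ref{ass}, the following assertions hold:
\begin{enumerate}
\item The set $\X^*$ is a singleton $\{x^*\}$.
\item Normalize $x^*=0$ and $f^*=0$. There are even integers $q_1<\dots<q_s$ and an orthogonal decomposition $\R^n=V_1\oplus\dots\oplus V_s$ with the following property. Let $x_i$ be the component of $x$ in $V_i$, and put
\[
  \delta_tx:=\sum_i t^{1/q_i}x_i,\qquad f_t:=t^{-1}f\circ\delta_t .
\]
As $t\downarrow0$, the functions $f_t$ and $\nabla f_t$ converge locally uniformly to $Q$ and $\nabla Q$, where $Q$ is a strictly convex polynomial with $Q\circ\delta_t=tQ$ and $Q(x)>0$ for $x\ne0$.
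\end{enumerate}
\end{prop}

\begin{proof}
(a) Otherwise, let $a\ne b$ realize the diameter of $\X^*$. The function $t\mapsto f(b+t(b-a))-f^*$ vanishes on $[-1,0]$, so it vanishes to infinite order at $0$. For $t>0$, the point $b+t(b-a)$ has distance $t\|b-a\|$ from $\X^*$. This contradicts Fact~\ref{fact:growth}.

(b) We include a proof because we need the construction. Let $\ord(v)$ be the order of vanishing of $t\mapsto f(tv)$ at $0$. For $v\neq0$, it is finite by Fact~\ref{fact:growth} and even because $f\ge0$. By convexity, each set $\{\ord\ge k\}$ is a linear subspace. Hence $\ord$ takes finitely many values $q_1<\dots<q_s$ on nonzero vectors. Put
\[
  F_i:=\{\ord\ge q_i\},\qquad F_{s+1}:=\{0\},\qquad V_i:=F_i\cap F_{i+1}^\perp .
\]
Choose a basis adapted to the $V_i$. As $t\downarrow0$, the functions $f_t\ge0$ stay bounded on bounded parts of the coordinate axes, and so, by convexity, on bounded sets.

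Expand $f$ to order $q_s$. The remainder contributes $o(1)$ to $f_t$. A monomial of degree $k_i$ in $x_i$ is multiplied by $t^{\sum_ik_i/q_i-1}$. Boundedness therefore excludes monomials with $\sum_ik_i/q_i<1$, and $f_t$ converges to the sum $Q$ of those with $\sum_ik_i/q_i=1$. The gradients converge by convexity \cite[Theorem 25.7]{Roc}.

The polynomial $Q$ is convex and nonnegative. Its zero set is convex, and contains the whole line through any of its segments, so it is a subspace. Being invariant under $\delta_t$, it is the sum of its intersections with the $V_i$. These are trivial, because $\ord=q_i$ on $V_i\setminus\{0\}$. Thus $Q$ is positive off the origin, and coercive. A coercive polynomial is not affine on any segment, so $Q$ is strictly convex.
\end{proof}

We keep the normalization $x^*=0$, $f^*=0$ in the proofs of this section. We write $x_{<i}:=\sum_{j<i}x_j$, and define $x_{\le i}$, $x_{>i}$ and $x_{\ge i}$ in the same way. The \emph{principal forms} of $f$ are
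\begin{equation}\label{eq:H}
  H_i(y):=\min\{Q(z+y):z\in V_1\oplus\dots\oplus V_{i-1}\},\qquad y\in V_i .
\end{equation}
The minimum is attained at a unique point $z_i(y)$.

\begin{lem}[\textbf{Properties of the principal forms}]\label{lem:forms}
Each $H_i$ is semialgebraic, strictly convex, $C^1$, even, positive off the origin, and homogeneous of degree $q_i$. Moreover, $\nabla H_i(y)=(\nabla Q(z_i(y)+y))_i$.
\end{lem}

\begin{proof}
The convex function $H_i$ is touched from above at $y$ by the polynomial $Q(z_i(y)+\cdot)$. This gives differentiability and the gradient formula. The other properties, except evenness, follow directly from \eqref{eq:H}.

Let $y\ne0$, $x:=z_i(y)+y$ and $S:=\{j:x_j\ne0\}$. Let $S'\subseteq S$ consist of the indices for which $q_j$ is divisible by the highest power of $2$. Multiply a relation $\sum_{j\in S}k_j/q_j=1$ by the least common multiple of the $q_j$, $j\in S$, which is even. This shows that $\sum_{j\in S'}k_j$ is even. Hence changing the signs of all $x_j$ with $j\in S'$ preserves $Q(x)$. If $i\notin S'$, this would give a second minimizer in \eqref{eq:H}. So $i\in S'$ and $H_i(-y)\le H_i(y)$. By symmetry, equality holds.
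\end{proof}

For $x\ne0$, let $d(x):=-\nabla f(x)/\|\nabla f(x)\|$. The principal forms govern the limits of $d$.

\begin{lem}[\textbf{Limit directions}]\label{lem:limit}
Let $0\neq x^l\to0$ and $r_l>0$, and suppose that $x^l/r_l\to\xi$ and $d(x^l)\to w$. If $w_{\ge i}\ne0$, the following assertions hold:
\begin{enumerate}
\item If $\xi_i\ne0$, then $w_{>i}=0$ and $w_i$ is a negative multiple of $\nabla H_i(\xi_i)$.
\item One has $\xi_{<i}=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Drop the index $l$, and put $t:=f(x)\to0$ and $y:=\delta_t^{-1}x$. Then $f_t(y)=1$. Since the convex functions $f_t$ converge to the coercive function $Q$, we may assume that $y\to\bar y$ with $Q(\bar y)=1$. For every $j$,
\begin{equation}\label{eq:blocks}
  (\nabla f(x))_j=t^{1-1/q_j}\big((\nabla Q(\bar y))_j+o(1)\big).
\end{equation}
Since $w_{\ge i}\ne0$, we have $\|\nabla f(x)\|=O(t^{1-1/q_i})$. This forces $(\nabla Q(\bar y))_{<i}=0$. Since $\xi_i\ne0$, we have $\|x\|=O(\|x_i\|)=O(t^{1/q_i})$. This forces $\bar y_{>i}=0$.

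Thus $\bar y=z_i(\bar y_i)+\bar y_i$ and $H_i(\bar y_i)=1$. In particular, $\bar y_i$ is nonzero, and so it is a positive multiple of $\xi_i$. Now \eqref{eq:blocks} and Lemma~\ref{lem:forms} give
\[
  (\nabla f(x))_{\ge i}=t^{1-1/q_i}\big(\nabla H_i(\bar y_i)+o(1)\big),
\]
which proves the claim.

(b) If $\xi_j\ne0$ for some $j<i$, then (a), applied to $j$, gives $w_{>j}=0$, a contradiction.
\end{proof}

Let $H$ be a principal form on $V$. A unit vector $v\in V$ is \emph{critical} if $\nabla H(v)$ is a multiple of $v$; the multiple is then positive. If $H$ is $C^2$ near such a vector, homogeneity shows that $v$ is an eigenvector of $\nabla^2H(v)$. We can then define a symmetric operator $A_v$ on $V$ by
\[
  A_vv:=v,\qquad A_vz:=\frac{\nabla^2H(v)z}{\|\nabla H(v)\|}\quad\text{for } z\perp v .
\]
Its eigenvalues are $1$ and the principal curvatures at $v$ of the level set of $H$.

\begin{defin}[\textbf{Regularity and admissibility}]\label{def:reg}
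A principal form is \emph{regular} if, at each critical vector $v$, it is $C^2$ near $v$ and the eigenvalues of $A_v$ are positive and distinct. The function $f$ is \emph{regular} if all its principal forms are. A matrix $D\succ0$ is \emph{admissible} for $f$ if $f\circ D^{1/2}$ is regular.
\end{defin}

\begin{prop}[\textbf{Almost every scaling is admissible}]\label{prop:generic}
Under Assumption~\ref{ass}, the following assertions hold:
\begin{enumerate}
\item The inadmissible matrices lie in a semialgebraic set of dimension less than $n(n+1)/2$. In particular, they form a nowhere dense set of measure zero.
\item If $\nabla^2f(x^*)$ has $n$ distinct eigenvalues, then $D=I$ is admissible.
\end{enumerate}
\end{prop}

\begin{proof}
(a) We keep $f$ fixed and vary the inner product. The subspaces $F_i$ do not change. Let $V_i'$ and $Q'$ belong to a second inner product. Let $\Lambda$ be the linear map that sends each $V_i$ to $V_i'$ with $\Lambda x_i-x_i\in F_{i+1}$. Then $\delta_t^{-1}\Lambda\delta_t\to I$ as $t\downarrow0$, and so
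\[
  Q'(\Lambda x)=\lim_{t\downarrow0}t^{-1}f(\Lambda\delta_tx)=Q(x).
\]
Hence $H_i$, viewed as a function on $F_i/F_{i+1}$, does not depend on the inner product. The inner product induced on $F_i/F_{i+1}$ is obtained by a restriction followed by a Schur complement, and this map is a semialgebraic submersion. It therefore suffices to fix one form $H$ on a space of dimension $p$, and to show that the inner products for which $H$ is not regular have dimension less than $p(p+1)/2$.

Let $\Sigma:=\{H=1\}$. Let $\Sigma_0\subseteq\Sigma$ consist of the points near which $H$ is $C^2$ with a positive definite Hessian. Since $\nabla H$ is injective, the constant rank theorem shows that $\det\nabla^2H$ cannot vanish on an open set. By Fact~\ref{fact:sa} and homogeneity, $\dim(\Sigma\setminus\Sigma_0)<p-1$.

Fix $v\in\Sigma$. Its direction is critical exactly when $v$ is orthogonal to the tangent space $T_v\Sigma$. The inner products with this property are parametrized by $\beta=\|v\|^2>0$ and by an arbitrary inner product on $T_v\Sigma$. They form a set of dimension $1+p(p-1)/2$. If $v\in\Sigma_0$, the eigenvalues of $A_{v/\|v\|}$ on $T_v\Sigma$ are those of the second differential of $H$ at $v$, relative to the latter inner product, multiplied by $\beta/q_i$. They are positive. Outside a proper algebraic subset of the parameters, they are also distinct and different from $1$.

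Consequently, the pairs consisting of $v\in\Sigma$ and an inner product for which regularity fails at $v$ form a set of dimension less than $(p-1)+1+p(p-1)/2=p(p+1)/2$. Projecting away $v$ proves the claim.

(b) The kernel of the Hessian has dimension at most one. So each principal form is either one-dimensional, or a positive definite quadratic form with distinct eigenvalues. Both kinds are regular.
\end{proof}

\subsection{Finite termination}

\subsubsection{Steering one block}

Let $H$ be a regular principal form on $V$. For $y\ne0$ and $\sigma\ge0$, set
\[
  g(y):=\frac{\nabla H(y)}{\|\nabla H(y)\|},\qquad T_\sigma(y):=y-\sigma\|y\|g(y).
\]
In the next lemma, $\C$ stands for the positions that can be reached in this block, and $w$ for the block component of the final descent direction. When the final position is $0$, Lemma~\ref{lem:limit} says nothing about $w$. The point of the lemma is that a fixed-point condition still forces $w$ into a small set $G$, from which the same procedure can be started again.

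\begin{lem}[\textbf{Steering a principal form}]\label{lem:block}
Let $\delta>0$. Let $\C\subseteq V$ be a cone that contains a nonzero vector and satisfies $T_\sigma(\C\setminus\{0\})\subseteq\C$ for all $\sigma>0$. Then there are a compact set $G\subseteq\overline B(0;\delta)\setminus\{0\}$ meeting $\C$, a cube $\Theta$, continuous functions $\sigma_1,\dots,\sigma_m:\Theta\to\R_{++}$ and a continuous map $\Phi:\Theta\times V\to\Theta$ with the following properties. For all $y^0\in\R_{++}G$ and $\theta\in\Theta$, the points $y^j:=T_{\sigma_j(\theta)}(y^{j-1})$ satisfy:
\begin{enumerate}
\item The points $y^0,\dots,y^{m-1}$ are nonzero.
\item Let $w\in\C$ satisfy $\|w\|\le1$ and $\Phi(\theta,w)=\theta$. If either $y^m=0$, or $w=-\beta g(y^m)$ for some $\beta\in[\frac12,1]$, then $w\in G$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a critical vector.} The closure $\overline\C$ has the same invariance as $\C$. Let $v$ minimize $H$ over the unit vectors of $\overline\C$. The derivative of $\sigma\mapsto H(T_\sigma(v)/\|T_\sigma(v)\|)$ at $0$ is then nonnegative. It equals $-\|\proj_{v^\perp}\nabla H(v)\|^2/\|\nabla H(v)\|$, so $v$ is critical.

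Put $A:=A_v$. Since $H$ is even and homogeneous, for $z\perp v$ tending to $0$ we have
\begin{equation}\label{eq:lin}
  g(v+z)=v+Az+o(\|z\|),\qquad
  T_\sigma(tv+z)=(I-\sigma A)(tv+z)+o(\|z\|).
\end{equation}
The second relation is uniform for bounded $\sigma$ and for $t$ in compact subsets of $\R\setminus\{0\}$.

\emph{Step 2: the active eigenvectors.} Let $Z:=\{z\perp v:v+z\in\C\}$, so that $0\in\overline Z$. Consider all limits $\eta=\lim z_a/a$, where $a\downarrow0$ along some sequence and $z_a\in Z$. The vector $0$ is such a limit. Choose a limit $\eta$ with the largest number of nonzero coordinates in an orthonormal eigenbasis of $A$, and fix its sequence. All asymptotics below refer to this sequence.

Let $e_1,\dots,e_{m-1}$ be the eigenvectors on which $\eta$ has a nonzero coordinate, and let $e_m:=v$. Denote the corresponding eigenvalues by $\kappa_1,\dots,\kappa_m$, so that $\kappa_m=1$. Let $W$ be the span of $e_1,\dots,e_m$, and let $P$ and $P^\perp$ be the projections onto $W$ and $W^\perp$. Define
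\[
  \omega_a:=v+Pz_a,\qquad
  E_a:=\overline{\{\omega_a+\zeta\in\C:\ \zeta\in W^\perp,\ \|\zeta\|\le a\}} .
\]
For small $a$, the compact set $E_a$ contains the point $v+z_a$ of $\C$. Moreover,
\begin{equation}\label{eq:thin}
  \max_{y\in E_a}\|P^\perp y\|=o(a).
\end{equation}
Indeed, otherwise a subsequence would yield a limit $\eta+\zeta$ with $0\ne\zeta\in W^\perp$, contrary to the choice of $\eta$. Thus $y=v+a\eta+o(a)$ uniformly on $E_a$. The set $G$ will be a positive multiple of $E_a$, so by homogeneity it suffices to consider $y^0\in E_a$.

\emph{Step 3: the steps.} Let $\Theta:=\{\sum_j\theta_je_j:|\theta_j|\le1\}\subseteq W$ and
\[
  \sigma_j(\theta):=(1\pm b\theta_j)/\kappa_j,\qquad j=1,\dots,m.
\]
Fix $b\in(0,1)$ so small that $\sigma_j(\theta)\kappa_{j'}\ne1$ on $\Theta$ whenever $j\ne j'$. In particular, $\sigma_j\ne1$ for $j<m$. Applying \eqref{eq:lin} repeatedly gives (a) for small $a$. It also gives, uniformly in $y^0$ and $\theta$,
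\begin{equation}\label{eq:end}
  y^m=\hat y(\theta)+o(a),\qquad
  \hat y(\theta):=\prod_{j=1}^m\big(I-\sigma_j(\theta)A\big)(v+a\eta)\in W.
\end{equation}
The $j$th coordinate of $\hat y$ contains the factor $1-\sigma_j\kappa_j=\mp b\theta_j$, and its other factors do not vanish on $\Theta$. We can therefore choose the signs so that
\begin{equation}\label{eq:signs}
  \hat y(\theta)=\theta_mc_m(\theta)v+a\sum_{j<m}\theta_jc_j(\theta)e_j,
\end{equation}
where the $c_j$ are positive continuous functions independent of $a$. For $\theta$ on the boundary $\partial\Theta$ of $\Theta$ in $W$, we have $\|\hat y\|\ge ca$. Hence
\begin{equation}\label{eq:dir}
  y^m\ne0,\qquad \frac{y^m}{\|y^m\|}=\frac{\hat y}{\|\hat y\|}+o(1)
  \qquad(\theta\in\partial\Theta).
\end{equation}

\emph{Step 4: directions on the boundary.} The map $P\nabla H:W\to W$ is the gradient of a strictly convex function of superlinear growth. It is thus a homeomorphism, and it is odd and homogeneous. Let $h$ be its inverse. We claim that, for small $a$, all $y^0\in E_a$ and all $\theta\in\partial\Theta$,
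\begin{equation}\label{eq:avoid}
  -g(y^m)\notin\R_{++}\{\omega_a+\zeta:\ \zeta\in W^\perp,\ \|\zeta\|\ge a\}.
\end{equation}
Suppose this fails along a subsequence, on which $y^m/\|y^m\|\to\bar y$. By \eqref{eq:dir}, $\bar y\in W$. Since $\omega_a\to v$, the nonzero vector $P\nabla H(\bar y)$ is a negative multiple of $v$. Applying $h$ gives $\bar y=-v$.

So $y^m=-t(v+z)$ with $t>0$, $z\perp v$ and $z\to0$, and $-g(y^m)=g(v+z)$. By \eqref{eq:lin},
\[
  (\omega_a-v)+\zeta=Az+o(\|z\|).
\]
Here $\omega_a-v\in W$ has norm $O(a)=O(\|\zeta\|)$, and $A$ is invertible and commutes with $P$. Therefore $\|P^\perp z\|\asymp\|z\|\asymp\|\zeta\|\ge a$, which gives
\[
  \|P^\perp y^m\|\ge c\,t\max\{\|z\|,a\}.
\]
By \eqref{eq:end} and \eqref{eq:signs}, we have $t\ge c$ if $|\theta_m|=1$, and $t\|z\|\ge ca$ if $|\theta_j|=1$ for some $j<m$. In both cases $\|P^\perp y^m\|\ge ca$. This contradicts \eqref{eq:end} and proves \eqref{eq:avoid}.

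Next, for a unit vector $\bar y\in W$ and $\beta\in[\frac12,1]$, the vector $h(-\beta Pg(\bar y))$ is a negative multiple of $\bar y$. By compactness and \eqref{eq:dir}, for all sufficiently small $\rho>0$ and $a$,
\begin{equation}\label{eq:inward}
  \big\langle h(-\beta Pg(y^m)-\rho\omega_a),\,\hat y(\theta)\big\rangle<0
  \qquad\big(y^0\in E_a,\ \theta\in\partial\Theta,\ \beta\in[\tfrac12,1]\big).
\end{equation}
Fix $\rho<1$ and $a$ so small that all of the above holds, the maximum in \eqref{eq:thin} is less than $a$, and $G:=\rho E_a$ lies in $\overline B(0;\delta)$.

\emph{Step 5: the map $\Phi$.} Consider the sets
\begin{align*}
  K_0&:=\{ty:t\in[\rho,1],\ y\in E_a\}\cup
       \{-\beta g(y^m):y^0\in E_a,\ \theta\in\partial\Theta,\ \beta\in[\tfrac12,1]\},\\
  K_1&:=\{t(\omega_a+\zeta):t\ge\rho,\ \zeta\in W^\perp,\ \|\zeta\|\ge a\}.
\end{align*}
They are closed, and they are disjoint by \eqref{eq:thin} and \eqref{eq:avoid}. Choose a continuous function $\chi:V\to[0,1]$ that equals $0$ on $K_0$ and $1$ on $K_1$. Define
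\[
  F(w):=h\big(Pw-(\rho+\chi(w))\omega_a\big),\qquad
  \Phi(\theta,w):=\proj_\Theta(\theta+F(w)).
\]
Let $\theta$ and $w$ be as in (b). Then $F(w)$ lies in the normal cone of $\Theta$ at $\theta$, taken in $W$. By \eqref{eq:signs}, this implies $\ip{F(w)}{\hat y(\theta)}\ge0$.

If $\theta\in\partial\Theta$, then $y^m\ne0$. So $w=-\beta g(y^m)\in K_0$ and $\chi(w)=0$, which contradicts \eqref{eq:inward}. Hence $\theta$ is interior and $F(w)=0$. This means that
\[
  w=t(\omega_a+\zeta),\qquad t=\rho+\chi(w),\qquad\zeta\in W^\perp .
\]
Since $\|w\|\le1\le\|\omega_a\|$, we have $t\le1$. Thus $\chi(w)<1$, so $w\notin K_1$ and $\|\zeta\|<a$. Since $w$ lies in the cone $\C$, it follows that $\omega_a+\zeta\in E_a$. Then $w\in K_0$, so $t=\rho$ and $w\in G$.
\end{proof}

\subsubsection{Steering all blocks}

We argue by contradiction, through the points from which quick termination is impossible.

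For $K\ge1$, call $x$ \emph{$K$-stuck} if $0<\|x\|\le1/K$ and no path
\[
  y^0=x,\qquad y^{j+1}=y^j+\lambda_jd(y^j),\qquad 0\le\lambda_j\le K\|y^j\|,
\]
reaches $0$ in at most $K$ steps. Call a sequence $\{x^l\}$ \emph{stuck} if $x^l$ is $K_l$-stuck for all large $l$, with $K_l\to\infty$. Let $\T$ be the cone of all limits $\lim x^l/r_l$, where $\{x^l\}$ is stuck and $r_l>0$.

\begin{lem}[\textbf{Stuck sequences}]\label{lem:stuck}
If $\{x^l\}$ is stuck, the following assertions hold:
\begin{enumerate}
\item If $0\le\lambda_l\le C\|x^l\|$, then $\{x^l+\lambda_ld(x^l)\}$ is stuck.
\item Every cluster point of $\{d(x^l)\}$ belongs to $\T$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x$ be $K$-stuck, $1\le\sigma\le K-1$ and $0\le\lambda\le\sigma\|x\|$. By concatenating paths, we see that $x+\lambda d(x)$ is $K/(1+\sigma)$-stuck. This gives (a). It also shows that $\{x^l+r_ld(x^l)\}$ is stuck for $r_l:=\sqrt{K_l}\,\|x^l\|$. Dividing by $r_l$ gives (b).
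\end{proof}

\begin{defin}[\textbf{Controller}]
A \emph{controller} consists of a nonempty compact convex subset $\Theta$ of a Euclidean space, continuous functions $\lambda_0,\dots,\lambda_{J-1}$ on $\Theta\times(\R^n\setminus\{0\})$ with $0\le\lambda_j(\theta,y)\le C\|y\|$, and a continuous map $\Psi:\Theta\times(\R^n\setminus\{0\})^{J+1}\to\Theta$. Its \emph{run} from $x$ with parameter $\theta$ is the path
\[
  y^0=x,\qquad y^{j+1}=y^j+\lambda_j(\theta,y^j)\,d(y^j).
\]
The run is \emph{consistent} if $\Psi(\theta,y^0,\dots,y^J)=\theta$.
\end{defin}

Fix a controller and a stuck sequence with $x^l/r_l\to\xi$. For large $l$, no run from $x^l$ meets the origin, so the run depends continuously on $\theta$. By Brouwer's fixed point theorem, a consistent run exists. Let $\bar x^l$ be the endpoint of such a run. The sequence $(\bar x^l/r_l,d(\bar x^l))$ is bounded, and we call each of its cluster points $(\bar\xi,w)$ an \emph{outcome from $\xi$}. Here all stuck sequences representing $\xi$ and all consistent runs are allowed. Thus every $\xi\in\T$ has an outcome, and by Lemma~\ref{lem:stuck} every outcome satisfies
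\begin{equation}\label{eq:outcome}
  \bar\xi\in\T,\qquad w\in\T,\qquad\|w\|=1 .
\end{equation}

Controllers can be concatenated, by taking the product of the parameter sets and imposing all the consistency conditions. A consistent run of the concatenation then restricts to a consistent run of each part.

\begin{prop}[\textbf{Nested steering}]\label{prop:steer}
Let $f$ be regular, and suppose that a stuck sequence exists. Then, for each $i=0,\dots,s$, there are a controller $\mathsf P_i$ and a compact set $\Omega_i\subseteq(V_1\oplus\dots\oplus V_i)\cap\overline B(0;\frac i{2s})$ such that:
\begin{enumerate}
\item Some $\xi\in\T$ satisfies $\xi_{\le i}\in\Omega_i$.
\item If $\xi\in\T$ and $\xi_{\le i}\in\R_{++}\Omega_i$, then every outcome $(\bar\xi,w)$ of $\mathsf P_i$ from $\xi$ satisfies $\bar\xi_{>i}=\xi_{>i}$ and $w_{\le i}\in\Omega_i$.
\end{enumerate}
\end{prop}

\begin{proof}
For $i=0$, take $\Omega_0:=\{0\}$ and a controller with no steps. Assume the claim for $i-1$. Call $\xi\in\T$ \emph{ready} if $\xi_{<i}\in\R_{++}\Omega_{i-1}$, and define the nonempty cone
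\[
  \C:=\{\xi_i:\xi\text{ is ready}\}\subseteq V_i .
\]
Let $(\bar\xi,w)$ be an outcome of $\mathsf P_{i-1}$ from a ready point $\xi$. Then $w_{<i}\in\Omega_{i-1}$. So $w$ is ready by \eqref{eq:outcome}, and $\|w_{\ge i}\|\ge\frac12$. Using Lemma~\ref{lem:limit}(b), we obtain
\begin{equation}\label{eq:inner}
  \bar\xi=\xi_{\ge i},\qquad w_{<i}\in\Omega_{i-1},\qquad w_i\in\C .
\end{equation}
Let $g$ and $T_\sigma$ belong to $H_i$. By Lemma~\ref{lem:limit}(a),
\begin{equation}\label{eq:inner2}
  \xi_i\ne0\quad\Longrightarrow\quad
  w_{>i}=0\ \text{ and }\ w_i=-\beta g(\xi_i)\ \text{ for some }\beta\in[\tfrac12,1].
\end{equation}
If $\C=\{0\}$, then \eqref{eq:inner} shows that $\Omega_i:=\Omega_{i-1}$ and $\mathsf P_i:=\mathsf P_{i-1}$ satisfy (a) and (b). So assume that $\C$ contains a nonzero vector.

A \emph{long step} with parameter $\sigma>0$ consists of a copy of $\mathsf P_{i-1}$, followed by one step from its endpoint $y$ of length
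\[
  \frac{\sigma\|y_i\|}{\max\{\|(d(y))_i\|,\frac12\}} .
\]
Start a long step from a ready point $\xi$ with $\xi_i\ne0$. By \eqref{eq:inner} and \eqref{eq:inner2}, the position in any outcome is
\[
  \xi_{\ge i}+\frac{\sigma\|\xi_i\|}{\beta}\,w
  =\frac{\sigma\|\xi_i\|}{\beta}\,w_{<i}+T_\sigma(\xi_i)+\xi_{>i}.
\]
This point is ready again. Its $i$th block has undergone the map $T_\sigma$, and the later blocks have not moved. The same holds if $\sigma$ is replaced by a sequence $\sigma^l\to\sigma$. In particular, $T_\sigma(\C\setminus\{0\})\subseteq\C$.

We may therefore apply Lemma~\ref{lem:block} with $\delta=\frac1{2s}$, which gives $G$, $\Theta$, $\sigma_1,\dots,\sigma_m$ and $\Phi$. Put $\Omega_i:=\Omega_{i-1}+G$. Let $\mathsf P_i$ consist of $m$ long steps with parameters $\sigma_1(\theta),\dots,\sigma_m(\theta)$, followed by one more copy of $\mathsf P_{i-1}$. Each of the $m+1$ copies of $\mathsf P_{i-1}$ keeps its own parameter and consistency condition. For the additional parameter $\theta\in\Theta$, we impose the condition
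\[
  \Phi\big(\theta,(d(\bar x))_i\big)=\theta,
\]
where $\bar x$ is the endpoint of the whole run.

Let $\xi$ be ready with $\xi_i\in\R_{++}G$, and let $(\bar\xi,w)$ be an outcome of $\mathsf P_i$ from $\xi$. Pass to a subsequence on which the parameters converge, with $\theta^l\to\theta$, and on which all rescaled intermediate points and their directions converge. Define $y^j$ as in Lemma~\ref{lem:block}, with $y^0=\xi_i$. By part (a) of that lemma, our analysis of a long step applies $m$ times in succession. So the last copy of $\mathsf P_{i-1}$ starts from a ready point whose $i$th block is $y^m$ and whose later blocks are $\xi_{>i}$.

By \eqref{eq:inner}, we get $\bar\xi_{>i}=\xi_{>i}$, $w_{<i}\in\Omega_{i-1}$ and $w_i\in\C$. By \eqref{eq:inner2}, either $y^m=0$ or $w_i=-\beta g(y^m)$ with $\beta\in[\frac12,1]$. By continuity, $\Phi(\theta,w_i)=\theta$. Lemma~\ref{lem:block}(b) now gives $w_i\in G$, and so $w_{\le i}\in\Omega_i$.

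This proves (b), because $\xi_{\le i}\in\R_{++}\Omega_i$ implies that $\xi$ is ready and $\xi_i\in\R_{++}G$. Finally, $G$ meets $\C$, so there is a ready point $\xi$ with $\xi_i\in G$. Any outcome from it has $w\in\T$ and $w_{\le i}\in\Omega_i$, which proves (a).
\end{proof}

\begin{thm}[\textbf{Finite termination}]\label{thm:finite}
Let Assumption~\ref{ass} hold, and let $D$ be admissible for $f$. Then the following assertions hold:
\begin{enumerate}
\item There is an integer $N_0$ such that, from every $x^0\in\overline B(x^*;1/N_0)$, some choice of positive step-sizes in \eqref{eq:sg} reaches $x^*$ in at most $N_0$ steps, each of length at most $N_0\|x^0-x^*\|$.
\item From every $x^0\in\R^n$, some finite sequence of positive step-sizes in \eqref{eq:sg} reaches $x^*$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $D=I$ and $f$ is regular.

(a) Suppose that a stuck sequence exists. Proposition~\ref{prop:steer} with $i=s$ provides an outcome with $w\in\Omega_s$. Then $\|w\|\le\frac12$, which contradicts \eqref{eq:outcome}. Hence, for some integer $K$, there is no $K$-stuck point. So every $x^0$ with $\|x^0\|\le1/K$ is joined to $0$ by at most $K$ gradient steps, each of length at most $K(1+K)^K\|x^0\|$. Steps of length zero can be deleted.

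(b) By Fact~\ref{fact:adgd}, finitely many steps enter the ball in (a).
\end{proof}

\section{PSGA (planned scaled gradient algorithm)}\label{sec:psga}

The step-sizes in Theorem~\ref{thm:finite} depend on $f$. We now find step-sizes that are almost as good, using only the gradients at the iterates. The idea is to choose a polynomial model of $\nabla f$ together with step-sizes that would work for this model, and then to try them. Either they work for $f$, or the model is seen to be wrong. The second event can occur only a bounded number of times before the gradient norm is squared. As before, we state the method for $D=I$; for general $D$ it is applied to $f\circ D^{1/2}$.

A \emph{stage} has an integer parameter $N\ge2$ and starts at a point $x$ with $\gamma:=\|\nabla f(x)\|\in(0,1)$. Let $\mathcal P$ be the space of polynomial maps $\R^n\to\R^n$ of degree at most $4N(5N+4)$, and let $M:=\dim\mathcal P$. We identify $p\in\mathcal P$ with its coefficient vector in powers of $y-x$, and write $\|p\|$ for the Euclidean norm of that vector. Set
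\[
  \tau:=\gamma^{5N+4},\qquad R_j:=(3N^2)^j\gamma^{1/N}.
\]
The stage consists of \emph{attempts} $j=0,\dots,3M$, and it maintains a set $\mathcal Z$ of stored iterates. A \emph{plan} for attempt $j$ from the point $y^0$ is a model $p\in\mathcal P$ together with step-sizes $\alpha_0,\dots,\alpha_{N-1}\in[0,\gamma^{-3}]$ such that the points $\hat y^0:=y^0$, $\hat y^{l+1}:=\hat y^l-\alpha_lp(\hat y^l)$ satisfy
\begin{equation}\label{eq:plan}
\begin{aligned}
  \|p\|&\le1/\gamma, &\qquad \|p(z)-\nabla f(z)\|&\le\tau^2\quad(z\in\mathcal Z),\\
  \|p(\hat y^N)\|&\le\gamma^2/2, & \|\hat y^{l+1}-\hat y^l\|&\le2NR_j\quad(0\le l<N).
\end{aligned}
\end{equation}
This is a finite system of polynomial inequalities in $M+N$ unknowns, and solving it needs no new gradient. Steps with $\alpha_l=0$ are skipped.

\begin{alg}[\textbf{Stage}$(N)$]\label{alg:stage}
Set $\mathcal Z:=\emptyset$. For $j=0,\dots,3M$:
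\begin{enumerate}[label=\arabic*.]
\item Let $y^0$ be the current iterate, and choose any plan from $y^0$. If there is none, return \emph{failure}.
\item For $l=0,\dots,N$, carry out the first applicable instruction:
\begin{itemize}
\item if $\|\nabla f(y^l)\|\le\gamma^2$, return \emph{success};
\item if $\|p(y^l)-\nabla f(y^l)\|>\tau$, add $y^l$ to $\mathcal Z$ and end attempt $j$ at $y^l$;
\item if $l<N$, move to $y^{l+1}:=y^l-\alpha_l\nabla f(y^l)$;
\item return \emph{failure}.
\end{itemize}
\end{enumerate}
If all attempts have been used, return \emph{failure}.
\end{alg}

\begin{alg}[\textbf{PSGA: Planned Scaled Gradient Algorithm}]\label{alg:psga}
Let $N_1,N_2,\dots$ be the sequence $2,\ 2,3,\ 2,3,4,\dots$. Start at $x^0\in\R^n$, and stop if a zero gradient is ever met. In round $t=1,2,\dots$:
\begin{enumerate}[label=\arabic*.]
\item Run AdGD from the current iterate until the gradient norm is at most $1/(t+1)$.
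\item Call Stage$(N_t)$ repeatedly, each time from the current iterate, until a call fails.
\end{enumerate}
\end{alg}

The method never returns to an earlier point and never evaluates a trial point. All of its iterates form a single sequence of the form \eqref{eq:sg}.

\begin{lem}[\textbf{One stage squares the gradient norm}]\label{lem:stage}
Let Assumption~\ref{ass} hold and fix $N\ge2$. For all sufficiently small $\gamma$, the following assertions hold:
\begin{enumerate}
\item All iterates of the stage lie within distance $R_{3M+1}$ of $x$.
\item If $f$ is regular and $N\ge\max\{N_0,q\}$, with $N_0$ from Theorem~\ref{thm:finite} and $q$ from Fact~\ref{fact:growth}, then the stage succeeds.
\end{enumerate}
\end{lem}

\begin{proof}
By Fact~\ref{fact:growth}, $x\to x^*$ as $\gamma\to0$. Let $B:=\overline B(x;\gamma^{1/(2N)})$, and let $p^*\in\mathcal P$ be the Taylor polynomial of $\nabla f$ at $x$. For small $\gamma$, our choice of the degree gives
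\begin{equation}\label{eq:taylor}
  \|p^*\|\le1/\gamma,\qquad\|p^*(y)-\nabla f(y)\|\le\tau^2\quad(y\in B).
\end{equation}
Also, every $p\in\mathcal P$ with $\|p\|\le1/\gamma$ is $(2/\gamma)$-Lipschitz on $B$.

We first compare a trajectory $\{y^l\}$ for $\nabla f$ with a trajectory $\{\hat y^l\}$ for such a model $p$. Suppose that they have the same starting point and the same step-sizes $\alpha_l\le\gamma^{-3}$, and that one of them stays within $O(\gamma^{1/N})$ of $x$. If $y^l,\hat y^l\in B$ and $\|p(y^l)-\nabla f(y^l)\|\le\tau$, then
\[
  \|y^{l+1}-\hat y^{l+1}\|\le(1+2\gamma^{-4})\|y^l-\hat y^l\|+\gamma^{-3}\tau .
\]
By induction, if $l\le N$ and the model error is at most $\tau$ at $y^0,\dots,y^{l-1}$, then both trajectories lie in $B$ up to index $l$ and
\begin{equation}\label{eq:compare}
  \|y^l-\hat y^l\|\le\gamma^{-5l}\tau\le\gamma^4 .
\end{equation}
If the model error is at most $\tau$ at all of $y^0,\dots,y^N$, then also
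\begin{equation}\label{eq:compare2}
  \|\nabla f(y^N)-p(\hat y^N)\|\le3\gamma^3 .
\end{equation}

(a) By \eqref{eq:plan} and \eqref{eq:compare}, attempt $j$ stays within $2N^2R_j+\gamma^4\le R_{j+1}-R_j$ of its starting point. By induction on $j$, it starts within $R_j-R_0$ of $x$. This proves (a).

(b) Since $N\ge q$, Fact~\ref{fact:growth} gives $\|x-x^*\|\le R_0$ for small $\gamma$. So attempt $j$ starts within $R_j$ of $x^*$.

\emph{A plan always exists.} Take the path of Theorem~\ref{thm:finite}(a) from $y^0$. Stop it at the first point with $\|\nabla f\|\le\gamma^3$, and pad it with zero steps. Its step lengths are at most $NR_j\le1$, so its step-sizes are at most $\gamma^{-3}$. Use these step-sizes with the model $p^*$. By \eqref{eq:taylor}--\eqref{eq:compare2}, the model steps have length at most $NR_j+2\gamma^4\le2NR_j$, and $\|p^*(\hat y^N)\|\le4\gamma^3\le\gamma^2/2$. Since $\mathcal Z\subseteq B$, all of \eqref{eq:plan} holds.

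\emph{An attempt that stores no point succeeds.} Indeed, if it reaches $l=N$ without a model error larger than $\tau$, then \eqref{eq:compare2} gives $\|\nabla f(y^N)\|\le\gamma^2/2+3\gamma^3\le\gamma^2$.

\emph{Not every attempt stores a point.} Suppose that each attempt $j=0,\dots,3M$ uses a model $p_j$ and stores a point $z_j$. Put $\Delta_j:=p_j-p^*$. By \eqref{eq:plan} and \eqref{eq:taylor},
\[
  \|\Delta_j\|\le2/\gamma\le1/\tau,\qquad
  \|\Delta_j(z_j)\|\ge\tau/2,\qquad
  \|\Delta_j(z_i)\|\le2\tau^2\quad(i<j).
\]
Let $\phi_j\in\R^M$ represent the linear functional $p\mapsto\ip{p(z_j)}{\Delta_j(z_j)}/\|\Delta_j(z_j)\|$. Since $z_j\in B$, we have $\|\phi_j\|\le C$. Define
\[
  S_j:=\tau^6I+\sum_{i<j}\phi_i\phi_i^\top .
\]
Then $\ip{S_j\Delta_j}{\Delta_j}\le(1+4j)\tau^4$ and $\ip{\phi_j}{\Delta_j}\ge\tau/2$. The Cauchy--Schwarz inequality yields
\[
  \frac{\det S_{j+1}}{\det S_j}=1+\ip{S_j^{-1}\phi_j}{\phi_j}\ge\frac{\tau^{-2}}{4(1+4j)} .
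\]
Multiplying these $3M+1$ inequalities and using $\det S_0=\tau^{6M}$, we get $\det S_{3M+1}\ge c\tau^{-2}$. But the entries of $S_{3M+1}$ are bounded independently of $\gamma$. For small $\gamma$, this is a contradiction.
\end{proof}

\begin{thm}[\textbf{Convergence rate and complexity of PSGA}]\label{thm:rate}
Let Assumption~\ref{ass} hold, let $D$ be admissible for $f$, and let $x^0\in\R^n$. Let $\{x^k\}$ be generated by PSGA with scaling $D$, and put $x^k:=x^*$ after termination. Then there are $C,c,J>0$ such that the following assertions hold:
\begin{enumerate}
\item For all $k\ge0$,
\[
  \|x^k-x^*\|+\big(f(x^k)-f^*\big)+\|\nabla f(x^k)\|\le C\exp\big(-c\,2^{k/J}\big).
\]
\item For $\varepsilon\in(0,1/e)$, all three quantities in (a) are at most $\varepsilon$ as soon as
\[
  k\ge C+J\log_2\log(1/\varepsilon).
\]
\end{enumerate}
In particular, if $D$ is drawn once from a distribution with a density on the positive definite matrices, then with probability one these conclusions hold for every $x^0$.
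\end{thm}

\begin{proof}
We may assume that $D=I$, that $f$ is regular, and that the method does not terminate. Each run of AdGD is finite by Fact~\ref{fact:adgd}, and each stage is finite by construction.

Fix an integer $\bar N\ge\max\{N_0,q,2\}$. There are arbitrarily large $t$ with $N_t=\bar N$. In such a round, every stage starts with $\gamma\le1/(t+1)$, so for large $t$ every stage succeeds by Lemma~\ref{lem:stage}(b). Hence the method eventually enters a round, possibly an earlier one, in which all stages succeed.

Let $N$ be the parameter of that round and $J:=(3M+1)N$. Each of its stages has at most $J$ steps. Its $i$th stage, counted from $i=0$, starts with gradient norm $\gamma_i\le2^{-2^i}$. By Fact~\ref{fact:growth} and Lemma~\ref{lem:stage}(a), for large $i$ all iterates of this stage lie within
\[
  C\big(\gamma_i^{1/(q-1)}+\gamma_i^{1/N}\big)
\]
of $x^*$. For large $k$, the iterate $x^k$ belongs to a stage with $i\ge k/J-C$. This gives the bound on $\|x^k-x^*\|$, and local Lipschitz continuity of $\nabla f$ gives the other two bounds in (a). Assertion (b) follows from (a), and the last statement follows from Proposition~\ref{prop:generic}(a).
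\end{proof}

For polynomials the model can be exact, and termination can then be achieved from gradient information alone.

\begin{cor}[\textbf{Termination on convex polynomials}]\label{cor:poly}
For each degree bound there is a step-size rule, using only the gradients at the iterates, under which \eqref{eq:sg} reaches $x^*$ in finitely many steps. This holds for every coercive convex polynomial $f$ within the degree bound, every admissible $D$, and every $x^0$.
\end{cor}

\begin{proof}
Consider the affine space of polynomial maps within the degree bound that agree with all gradients observed so far. Choose a map $p$ in this space, together with finitely many positive step-sizes that lead from the current iterate to a zero of $p$ under $y\mapsto y-\alpha Dp(y)$. Such a choice exists, since $p=\nabla f$ qualifies by Theorem~\ref{thm:finite}(b). Follow these step-sizes as long as $p$ agrees with $\nabla f$ at the iterates, and choose again at the first disagreement. Each disagreement lowers the dimension of the affine space. So eventually a plan is followed to its end, where $\nabla f=p=0$.
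\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a convex function that is smooth near its bounded solution set, the KL exponent places no limit on the type of rate that a scaled gradient method can attain. For almost every fixed scaling matrix, suitable positive step-sizes reach the minimizer exactly, and step-sizes learned along the trajectory give the complexity $O(\log\log(1/\varepsilon))$. The linear convergence for every KL exponent sought in \cite{GRMA} thus holds in this setting, in a much stronger form and with a different step-size rule.

We have not decided whether admissibility can be dropped, that is, whether both theorems hold for every $f$ with $D=I$. Explicit bounds on $N_0$, and inexpensive rules with a superlinear rate, also remain open.

\end{document}
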